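\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xopt}{x^\star}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{QuantileFit: Solving Very Tall Subgaussian Systems with Noise and Nearly Half the Data Corrupted in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
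QuantileRK solves noisy linear systems with subgaussian rows when a small fraction of the data is corrupted. The solution typically stays identifiable until half of the equations are corrupted, but algorithms that reach this limit have needed special row distributions or randomly placed corruptions. We remove both restrictions, at the price of quasi-polynomial running time and polynomially many equations. The rows may have any independent, centered, subgaussian distributions, subject to a lower bound on a quantile of their projections, of a kind that is necessary for stable recovery. Given bounds on the noise and on the initial error, our method tolerates any fixed fraction $\beta<1/2$ of adversarial corruptions and converges exponentially to an explicit error horizon. If only the right-hand side is damaged, it attains the smallest error that the data permit, up to an arbitrarily small fixed slack in the parameters. The proof rests on a new central limit theorem for projections in a subgaussian random direction.
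\end{abstract}

\section{Introduction}
Overdetermined linear systems are the basic model for recovering a signal from redundant measurements, whether in tomography, in coding or in regression. We consider a consistent system with matrix $A\in\R^{m\times n}$, rows $a_1,\dots,a_m$ and solution $\xopt$. Before it reaches the solver it is damaged in two ways:
\begin{itemize}
\item \emph{corruption}, which changes a fraction $\beta$ of the equations arbitrarily, and
\item \emph{noise}, which adds a vector $r$ with small entries to the right-hand side.
\end{itemize}

The Randomized Kaczmarz method converges exponentially on undamaged systems \cite{SV}, and up to an error horizon on noisy ones \cite{Ne}. QuantileRK \cite{HNRS,St} withstands corruption by skipping equations whose residual exceeds a quantile of all residuals. Jarman and Needell \cite{JN} treated both kinds of damage together. For normalized, independent, isotropic, subgaussian rows whose entries have bounded densities, $m\ge Cn$, and $\beta$ below a small constant, they bound the error $e_k=x_k-\xopt$ by
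\[
\E\norm{e_k}^2\le\Big(1-\frac cn\Big)^k\norm{e_0}^2+Cn\norm{r}_\infty^2 .
\]
This leaves two questions about subgaussian systems. How much corruption can an algorithm withstand without exhaustive search, and how small can it make the horizon?

The known answers depend on more than subgaussianity. For streaming rows that are uniform on the sphere, QuantileRK provably tolerates about $7\%$ of randomly placed corruptions \cite{BCC}. Its horizon can be lowered if equations can be measured again \cite{SR}. For Gaussian rows, $\ell_1$ minimization \cite{CT} works up to $\beta\approx0.239$ and no further \cite{DMT,KP}. For arbitrary rows one can approach $1/2$ if the corruptions are placed at random \cite{CKMY}.

The closest results use sums of squares. The algorithms of \cite{KKK,RY} handle even a majority of corruptions, provided that the anti-concentration of the rows has a low-degree certificate. Such certificates are known for Gaussian and similar rotation-invariant laws. Certificates of quasi-polynomial size were found in \cite{BKRTV} for a class that includes anti-concentrated product laws and uniform laws on $\ell_p$ balls. For general subgaussian laws, upper bounds on moments are certifiable \cite{DHPT}, but these do not control the small values of a projection. To our knowledge, no algorithm faster than $\exp(n^{\Omega(1)})$ was known for general subgaussian rows with $\beta$ close to $1/2$.

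We answer both questions for quasi-polynomial algorithms and $m\ge n^C$. Under a quantile condition on $A$, Theorem~\ref{thm:main} reaches every fixed $\beta<1/2$, even if the rows of the corrupted equations are altered too. If only the right-hand side is damaged, it gives the optimal error for the observed data, up to a small slack. Behind this is an approximation scheme for fitting a prescribed fraction of the equations (Theorem~\ref{thm:fit}), which needs no anti-concentration at all. The method is not a Kaczmarz iteration and is not meant for practical use.

The main new tool is Theorem~\ref{thm:clt}. It says that if the bounded quadratic forms of a random unit vector $v$ are concentrated, then $\ip Xv$ has nearly Gaussian moments for most values of \emph{any} independent subgaussian vector $X$. For Gaussian $X$, results of this kind go back to \cite{Su,DF}. A subgaussian $X$ can be supported on a set of exponentially small Gaussian measure, so a different argument is needed.

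\section{Proposed Method}
\subsection{Preliminaries \& Notation}

We observe equations $\ip{\hat a_i}{x}=b_i$ for $i\in[m]$. At least $(1-\beta)m$ of them are uncorrupted, meaning that
\[
\hat a_i=a_i,\qquad b_i=\ip{a_i}{\xopt}+r_i,\qquad |r_i|\le\rho .
\]
The others are arbitrary. The solution and all of the damage may depend on $A$. We call row $i$ \emph{unaltered} if $\hat a_i=a_i$. In the model of \cite{JN} every row is unaltered.

A random vector $X$ is \emph{$1$-subgaussian} if $\E e^{\ip\theta X}\le e^{\norm\theta^2/2}$ for all $\theta$. The $\alpha$-quantile of $m$ numbers is the $\lceil\alpha m\rceil$-th smallest, and we put
\[
s_\alpha(A)=\sqrt n\,\min_{\norm u=1}\ \alpha\text{-quantile}\{|\ip{a_i}u|:i\in[m]\}.
\]

\noindent\textbf{Assumption 1.} The rows $a_i$ are independent, and each $\sqrt n\,a_i/K$ is $1$-subgaussian.

\noindent\textbf{Assumption 2.} $s_{1-2\beta-\varepsilon}(A)\ge s$, where $s>0$ and $0<\varepsilon<1-2\beta$.

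\smallskip
Up to the value of $K$, Assumption 1 is the first assumption of \cite{JN} without isotropy or normalization. The row distributions need not be known or identical. If $\ip{\sqrt n a_i}u$ has density at most $L$ for every $i$ and every unit $u$, the Vapnik--Chervonenkis inequality for slabs gives $s_\alpha(A)\ge\alpha/(4L)$ with high probability once $m\ge Cn/\alpha^2$. Proposition~\ref{prop:lower} shows that a condition like Assumption 2 cannot be avoided.

When all rows are unaltered, the vectors that could be the solution form the set
\[
F(\beta,\rho)=\{x:\ |\ip{a_i}x-b_i|\le\rho\text{ for at least }(1-\beta)m\text{ indices }i\}.
\]
The best error that can be guaranteed from the data is therefore $\rad F(\beta,\rho)$, the radius of the smallest ball containing this set.

A \emph{pseudo-expectation} of degree $D$ is a linear functional $\pE$ on polynomials of degree at most $D$, with $\pE1=1$ and $\pE f^2\ge0$. It satisfies a constraint $g\ge0$ if $\pE[f^2g]\ge0$, and a constraint $g=0$ if $\pE[fg]=0$, whenever the degrees permit. It obeys the Cauchy--Schwarz inequality, and finding one is a semidefinite program. We write $\Var f=\pE f^2-(\pE f)^2$.

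For a vector variable $v$, let $\bar v=(1,v)$. We call $\pE$, or a true expectation, \emph{$\eta$-concentrated} if
\begin{equation}\label{eq:conc}
\sum_j\Var(\bar v^\top Z_j\bar v)\le\eta\quad\text{for all symmetric matrices $Z_j$ with }\sum_jZ_j^2\preceq I .
\end{equation}
Both sums are linear in $\sum_jZ_j\otimes Z_j$, which ranges over the positive semidefinite forms on symmetric matrices. So \eqref{eq:conc} can be tested by a semidefinite program. For the same reason it extends to random families $Z_j$, with an expectation in front of both sums. The \emph{Gaussian partner} of $\pE$ is the Gaussian vector $\xi$ with $\E\xi=\pE v$ and $\E\xi\xi^\top=\pE vv^\top$.

Throughout, $n\ge2$ and $\ell=2+\log n$. Constants $C,c$ may change from line to line, and $C_d$ depends only on $d$. Tensors carry the Frobenius norm, except that $\norm Z$ is the operator norm of a matrix $Z$. As is customary for sum-of-squares algorithms, we count operations on real numbers and charge a semidefinite program a polynomial in its size. Apart from classical facts, we use two results.

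\begin{itemize}
\item[(F1)] \cite{DHPT} If $X$ is $1$-subgaussian and $p$ is even, then $(C\sqrt p)^p\norm v^p-\E\ip Xv^p$ is a sum of squares of polynomials in $v$. Here $C$ is absolute.
\item[(F2)] \cite{Tr} If the $Z_j$ are symmetric $N\times N$ matrices with $\sum_jZ_j^2\preceq I$, and the $g_j$ are independent standard Gaussians, then $\mathbb P(\|\sum_jg_jZ_j\|\ge t)\le2Ne^{-t^2/2}$.
\end{itemize}

\subsection{QuantileFit}

QuantileFit looks for a point $x$ in a shell $tR\le\norm{x-z}\le R$ at which a fraction $\alpha$ of the residuals are at most $\rho$. Fix an accuracy $\varepsilon_0\in(0,1)$ and put $\gamma=\varepsilon_0/4$. We write $x=z+R(v_1,\dots,v_n)$ with $v$ a unit vector in $\R^{n+1}$, and rescale the data:
\[
X_i=\frac{\sqrt n}K(\hat a_i,0),\qquad y_i=\frac{\sqrt n}{KR}\big(b_i-\ip{\hat a_i}z\big),\qquad h=\frac{\sqrt n\rho}{KR}+\gamma .
\]
Variables $w_1,\dots,w_m$ select the fitted equations. Given a set $\mathcal D$ of discarded rows, the constraints are
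\begin{equation}\label{eq:system}
\begin{gathered}
\norm v^2=1,\qquad \sum_{j\le n}v_j^2\ge t^2,\qquad \sum_iw_i\ge(\alpha-\gamma)m,\qquad w_i=0\ \ (i\in\mathcal D),\\
w_i^2=w_i,\qquad w_i\big(h^2-(\ip{X_i}v-y_i)^2\big)\ge0\qquad(i\in[m]).
\end{gathered}
\end{equation}
Algorithm~\ref{alg} solves a relaxation of \eqref{eq:system}, makes the solution concentrated, and samples from its Gaussian partner. Rows along which the partner is a poor model are discarded. The proof will choose $d$ and $\delta$ depending only on $\varepsilon_0$, and $1/\eta$ and $D$ bounded by powers of $\ell$.

\begin{algorithm}
\caption{QuantileFit}\label{alg}
\begin{algorithmic}[1]
\Procedure{QuantileFit}{$z,R,t,\rho,\alpha$}
\State $\mathcal D=\emptyset$
\Repeat
\State find $\pE$ of degree $D$ satisfying \eqref{eq:system}; if there is none, \Return \textsc{fail}
\State make $\pE$ $\eta$-concentrated by Lemma~\ref{lem:cond}, and let $\xi$ be its Gaussian partner
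\State $\mathcal F=\{i\notin\mathcal D:\ \pE\ip{X_i}v^2>4/\gamma^2\ \text{ or }\ \max_{j\le d}|\pE\ip{X_i}v^j-\E_\xi\ip{X_i}\xi^j|>\delta\}$
\State $\mathcal D=\mathcal D\cup\mathcal F$
\Until{$|\mathcal F|\le\gamma m$}
\State sample $\xi$ until $\hat x=z+R(\xi_1,\dots,\xi_n)$ satisfies \eqref{eq:out}
\State \Return $\hat x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fit}
For each $\varepsilon_0\in(0,1)$ there are a constant $C$ and a choice of $d,\delta,\eta,D$ with the following properties. Let $m\ge n^C$, $R>0$, $\rho\ge0$ and $t,\alpha\in[0,1]$.
\begin{itemize}
\item[(a)] QuantileFit takes expected time at most $m^{\ell^C}$. It either fails or returns $\hat x$ with
\begin{equation}\label{eq:out}
t^2-\varepsilon_0\le\frac{\norm{\hat x-z}^2}{R^2}\le1+\varepsilon_0,\qquad
\#\Big\{i:|\ip{\hat a_i}{\hat x}-b_i|\le\rho+\frac{\varepsilon_0KR}{\sqrt n}\Big\}\ge(\alpha-\varepsilon_0)m .
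\end{equation}
\item[(b)] Under Assumption 1, with probability at least $1-1/n$ over $A$, the following holds for all inputs at once. If some $x$ with $tR\le\norm{x-z}\le R$ satisfies $|\ip{a_i}x-b_i|\le\rho$ on at least $\alpha m$ unaltered rows, then QuantileFit does not fail.
\end{itemize}
\end{theorem}

To solve the damaged system, we assume that $K,s,\beta,\varepsilon,\rho$ and a positive bound $R_0\ge\norm{x_0-\xopt}$ are given. We take $\varepsilon_0=\min\{\varepsilon^2/256,\ \varepsilon s/(8K)\}$ and iterate
\begin{equation}\label{eq:iter}
x_{k+1}=\textsc{QuantileFit}(x_k,R_k,0,\rho,1-\beta),\qquad R_{k+1}=\frac{2\sqrt n\rho+\varepsilon_0KR_k}s .
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\beta<1/2$. There is $C=C(K,s,\varepsilon)$ such that, if $A$ satisfies Assumption 1 and $m\ge n^C$, then outside an event of probability $1/n$ the following holds whenever $A$ satisfies Assumption 2, for every $\xopt$ and every choice of the damage.
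\begin{itemize}
\item[(i)] Each step of \eqref{eq:iter} takes expected time at most $m^{\ell^C}$, and
\[
\norm{x_k-\xopt}\le4^{-k}R_0+(2+\varepsilon)\frac{\sqrt n\rho}s .
\]
\item[(ii)] Suppose that all rows are unaltered and $4^{-k}R_0\le\sqrt n\rho/s$. Then at most $C$ further calls to QuantileFit produce $\hat x$ with
\[
\norm{\hat x-\xopt}\le\max_{x\in F(\beta,\rho)}\norm{\hat x-x}\le\rad F\big(\beta+\varepsilon,(1+\varepsilon)\rho\big)+\varepsilon\frac{\sqrt n\rho}s .
\]
\end{itemize}
\end{theorem}

\begin{remark}
The constants $K$ and $s$ affect the cost and the required height, but not the tolerated fraction $\beta$. Jarman and Needell \cite{JN} ask about counting the largest noise entries as corruptions. Theorem~\ref{thm:main} applies to any such split in which the corrupted fraction stays below $1/2$ and Assumption 2 holds. Thus $\rho$ may be a bound on any fixed quantile of $|b_i-\ip{a_i}{\xopt}|$ above the median, when the rows are unaltered.
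\end{remark}

\subsection{Proof of Main Result}

We first decompose the moments of subgaussian vectors. Call a random tensor $M$ of order $j\ge2$ \emph{tame} if, for every $\theta$,
\[
\E\norm{M(\theta,\cdot,\cdot,\dots,\cdot)}^2\le\norm\theta^2
\quad\text{and}\quad
\E\norm{M(\cdot,\theta,\cdot,\dots,\cdot)}^2\le\norm\theta^2 .
\]
Call a random vector $M$, a tensor of order $1$, tame if $\E\norm M^2\le1$.

\begin{lemma}\label{lem:dec}
Let $u_1,\dots,u_d$ be $1$-subgaussian vectors in $\R^n$ and let $\sigma$ be a random sign, with any joint distribution. Then the polynomial $p(v)=\E[\sigma\prod_{i}\ip{u_i}v]$ is a linear combination of at most $C_d\ell$ polynomials of the form
\begin{equation}\label{eq:term}
\E\Big[M(v,\dots,v)\prod_{i=1}^{d-j}\ip{\tilde u_i}v\Big],
\end{equation}
with coefficients in $[0,C_d]$. In each of them $1\le j\le d$, the tensor $M$ is tame of order $j$, and the $\tilde u_i$ are $1$-subgaussian.
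\end{lemma}

The idea is to observe the $u_i$ through Gaussian noise and replace the largest of them by its conditional mean. This shrinks it by a constant factor, and the terms left over are tame. Decomposing a measure through a Gaussian channel is the idea of stochastic localization \cite{El,EM}. The bound of a conditional mean by mutual information is as in \cite{RZ}.

\begin{proof}
Relabel so that $\E\norm{u_1}^2$ is the largest of the $\E\norm{u_i}^2$. If it is at most $6$, then $p$ is $\sqrt6$ times a term \eqref{eq:term} with $M=\sigma u_1/\sqrt6$. Suppose that it exceeds $6$.

Put $U=(u_1,\dots,u_d)\in\R^{dn}$ and $\tau=\sqrt{2d}$. Let $G=(g_1,\dots,g_d)$ be a standard Gaussian vector independent of $(U,\sigma)$, and define
\[
Y=U+\tau G,\qquad (u_1',\dots,u_d')=\E[U\mid Y,\sigma].
\]
By Jensen's inequality each $u_i'$ is $1$-subgaussian. In particular $\E\ip{u_i'}\theta^2\le\norm\theta^2$.

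\emph{Step 1: an identity.} The $g_i$ are independent and centered, so adding $\tau g_i$ to $u_i$ for $i\ge2$ does not change $p$. Conditioning on $(Y,\sigma)$ then gives
\[
p(v)=\E\Big[\sigma\ip{u_1}v\prod_{i\ge2}\ip{u_i+\tau g_i}v\Big]
=\E\Big[\sigma\ip{u_1'}v\prod_{i\ge2}\ip{u_i+\tau g_i}v\Big].
\]
Expand the product and condition on $(U,\sigma)$ to obtain
\begin{equation}\label{eq:step}
p(v)=\E\Big[\sigma\ip{u_1'}v\prod_{i\ge2}\ip{u_i}v\Big]
+\sum_{\emptyset\ne J\subseteq\{2,\dots,d\}}\tau^{|J|}\,\E\Big[M_J(v,\dots,v)\prod_{i\ge2,\ i\notin J}\ip{u_i}v\Big],
\end{equation}
where $M_J=\sigma\,\E[u_1'\otimes\bigotimes_{i\in J}g_i\mid U,\sigma]$.

\emph{Step 2: each $M_J$ is tame.} Given $(U,\sigma)$, the entries of $\bigotimes_{i\in J}g_i$ are orthonormal random variables. Bessel's inequality yields
\[
\E\norm{M_J(\theta,\cdot,\dots,\cdot)}^2\le\E\ip{u_1'}\theta^2\le\norm\theta^2 .
\]
Let $j\in J$ be the index in the second slot of $M_J$. By Bayes' formula, the map $y\mapsto\E[U\mid Y=y,\sigma]$ is smooth, with the symmetric Jacobian $\tau^{-2}\Cov(U\mid Y=y,\sigma)$. Let $W$ be an entry of $\bigotimes_{i\in J\setminus\{j\}}g_i$. It involves neither $g_1$ nor $g_j$. Gaussian integration by parts, first in $g_j$ and then in $g_1$, gives
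\begin{align*}
\E\big[\ip{u_1'}\theta\ip{g_j}{\theta'}W\mid U,\sigma\big]
&=\tau^{-1}\E\big[\Cov(\ip{u_1}\theta,\ip{u_j}{\theta'}\mid Y,\sigma)\,W\mid U,\sigma\big]\\
&=\E\big[\ip{g_1}\theta\ip{u_j'}{\theta'}W\mid U,\sigma\big].
\end{align*}
All integrands are integrable because $U$ has moments of every order. Hence
\[
M_J=\sigma\,\E\Big[g_1\otimes u_j'\otimes\bigotimes_{i\in J\setminus\{j\}}g_i\ \Big|\ U,\sigma\Big].
\]
Bessel's inequality now gives $\E\norm{M_J(\cdot,\theta,\cdot,\dots,\cdot)}^2\le\E\ip{u_j'}\theta^2\le\norm\theta^2$.

\emph{Step 3: $u_1'$ is smaller than $u_1$.} Let $\nu$ be the law of $u_1$, and $\nu'$ its conditional law given $(Y,\sigma)$. The Donsker--Varadhan inequality gives $\ip\theta{u_1'}\le\mathrm{KL}(\nu'\|\nu)+\norm\theta^2/2$ for every $\theta$. Take $\theta=u_1'$ and average. With $I$ denoting mutual information,
\[
\tfrac12\E\norm{u_1'}^2\le I(u_1;Y,\sigma)\le I(U;Y)+\log2\le\frac{\E\norm U^2}{2\tau^2}+\log2 .
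\]
The last step bounds $I(U;Y)$ by the mean divergence of $N(U,\tau^2I)$ from $N(0,\tau^2I)$. Since $\E\norm U^2\le d\,\E\norm{u_1}^2$ and $\E\norm{u_1}^2>6$, we obtain
\[
\E\norm{u_1'}^2\le\tfrac12\E\norm{u_1}^2+2\log2\le\tfrac34\E\norm{u_1}^2 .
\]

The first term of \eqref{eq:step} has the same form as $p$, with coefficient $1$, so we repeat the argument on it. Initially $\E\norm{u_i}^2\le n$ for every $i$, and each repetition multiplies one of these numbers by at most $3/4$. The process therefore stops after at most $d\log_{4/3}n$ repetitions. Each contributes fewer than $2^d$ terms \eqref{eq:term}, with coefficients at most $\tau^d$.
\end{proof}

The central limit theorem follows by induction on the degree. It applies in particular to true distributions on the sphere.

\begin{theorem}\label{thm:clt}
Let $d\ge1$ and $0<\eta\le1$. Let $\pE$ be an $\eta$-concentrated pseudo-expectation of degree at least $4d$ in $v\in\R^n$ that satisfies $\norm v^2=1$, and let $\xi$ be its Gaussian partner. Then $\xi$ is $2\eta$-concentrated, and every $1$-subgaussian $X$ satisfies
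\[
\E_X\big|\pE\ip Xv^d-\E_\xi\ip X\xi^d\big|\le C_d\,\ell^{3/2}\eta^{3^{-d}} .
\]
\end{theorem}

\begin{proof}
Let $\mu$ and $\Sigma$ be the mean and covariance of $\xi$, so that $\norm\mu^2+\tr\Sigma=1$. For a unit vector $\theta$, the linear form $2\ip\theta v$ equals $\bar v^\top Z\bar v$ for a symmetric $Z$ with $Z^2\preceq I$. Hence $\Sigma\preceq(\eta/4)I$. Let $\bar\Sigma$ be $\Sigma$ bordered by zeros. If $\sum_jZ_j^2\preceq I$, then
\[
\sum_j\Var(\bar\xi^\top Z_j\bar\xi)=\sum_j\big(2\tr(Z_j\bar\Sigma Z_j\bar\Sigma)+4\bar\mu^\top Z_j\bar\Sigma Z_j\bar\mu\big)\le\frac\eta4\big(2\tr\Sigma+4\norm{\bar\mu}^2\big)\le2\eta .
\]
This proves the first claim. Below, $\mathcal L$ denotes either $\pE$ or the functional $f\mapsto\E_\xi f(\xi)$. It acts only on $v$, and $\E$ averages over everything else.

\emph{Step 1: moment bounds.} Let $\Pi(v)=\prod_{i\le q}\ip{u_i}v$, where $q\le d$ and the $u_i$ are $1$-subgaussian with any joint distribution. Then
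\begin{equation}\label{eq:mom}
\E\mathcal L[\Pi^4]\le C_d,\qquad \E\mathcal L\big[\norm v^{2p}\Pi^2\big]\le C_d\quad(0\le p\le d).
\end{equation}
For $\xi$ this follows from H\"older's inequality. For $\pE$ and $q\ge1$, use Hurwitz's theorem that $\frac1q\sum_it_i^{2q}-\prod_it_i^2$ is a sum of squares. Taking $t_i=\ip{u_i}v^2$ gives $\pE\Pi^4\le\frac1q\sum_i\pE\ip{u_i}v^{4q}$, whose mean is at most $C_d$ by (F1). The second bound follows from $\norm v^2=1$ and Cauchy--Schwarz. The case $q=0$ is trivial.

\emph{Step 2: a tame factor can be replaced by a scalar.} Let $M$ be tame of order $j$, and let $\Pi$ have $d-j$ factors. We construct a random number $M_0$, the same for both choices of $\mathcal L$, such that
\begin{equation}\label{eq:freeze}
\E M_0^2\le1,\qquad\big|\E\mathcal L\big[(M(v,\dots,v)-M_0)\Pi(v)\big]\big|\le C_d\sqrt\eta .
\end{equation}
For the second bound it is enough to write $M(v,\dots,v)-M_0$ as a sum of at most $d$ terms $\ip{T(v)}{v^{\otimes p}}$, where $p\le d$, $T$ has degree at most $2$, and $\E\mathcal L\norm{T(v)}^2\le2\eta$. Indeed, by Cauchy--Schwarz and \eqref{eq:mom}, each such term contributes at most
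\[
(2\eta)^{1/2}\big(\E\mathcal L[\norm v^{2p}\Pi^2]\big)^{1/2}\le C_d\sqrt\eta .
\]

If $j=1$, take $M_0=\ip M\mu$ and $T(v)=\ip M{v-\mu}$, and use $\Sigma\preceq\eta I$.

If $j\ge2$, put $B(v)=M(v,v,\cdot,\dots,\cdot)$. Its entries are quadratic forms $v^\top N_\iota v$, and tameness says that $\E\sum_\iota N_\iota N_\iota^\top\preceq I$ and $\E\sum_\iota N_\iota^\top N_\iota\preceq I$. The symmetric part $Z_\iota$ of $N_\iota$ satisfies $Z_\iota^2\preceq\frac12(N_\iota N_\iota^\top+N_\iota^\top N_\iota)$, so $\E\sum_\iota Z_\iota^2\preceq I$. Let $B_0=\mathcal LB$, which is the same for both functionals. Concentration gives
\[
\E\mathcal L\norm{B(v)-B_0}^2\le2\eta .
\]
Diagonalizing $\pE vv^\top$ shows that $B_0$ is a convex combination of tensors $B(\theta)$, with deterministic weights and unit vectors $\theta$. Hence $\E\norm{B_0}^2\le1$. Take $M_0=\ip{B_0}{\mu^{\otimes(j-2)}}$. Then $\E M_0^2\le1$, and
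\[
M(v,\dots,v)-M_0=\ip{B(v)-B_0}{v^{\otimes(j-2)}}+\sum_{i=1}^{j-2}\ip{T_i(v)}{v^{\otimes(j-2-i)}},
\]
where $T_i(v)$ is $B_0$ with $\mu$ inserted in its first $i-1$ slots and $v-\mu$ in slot $i$. Each $T_i$ is a linear map of $v-\mu$ with Frobenius norm at most $\norm{B_0}$, so $\E\mathcal L\norm{T_i}^2\le\eta$. This proves \eqref{eq:freeze}.

\emph{Step 3: induction.} For $\Pi$ as in Step 1, put $S=\pE\Pi(v)-\E_\xi\Pi(\xi)$, a function of $u_1,\dots,u_q$. Let $\Delta_q$ be the supremum of $\E|S|$ over all joint distributions of $1$-subgaussian $u_1,\dots,u_q$. Then $\Delta_0=0$. By H\"older's inequality and \eqref{eq:mom},
\begin{equation}\label{eq:interp}
(\E S^2)^{1/2}\le(\E|S|)^{1/3}(\E S^4)^{1/6}\le C_d\Delta_q^{1/3}.
\end{equation}
Now take $q=d$, and let $\sigma\in\{\pm1\}$ be the sign of $S$. Then $\E|S|=\pE p(v)-\E_\xi p(\xi)$, with $p$ as in Lemma~\ref{lem:dec}. In each term \eqref{eq:term}, replace $M(v,\dots,v)$ by $M_0$ under both functionals. By \eqref{eq:freeze} this costs at most $C_d\sqrt\eta$. The remaining difference is $\E[M_0S']$, where $S'$ is the quantity $S$ for the $d-j$ vectors $\tilde u_i$. By \eqref{eq:interp} it is at most $C_d\Delta_{d-j}^{1/3}$. Summing over the terms,
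\[
\Delta_d\le C_d\,\ell\Big(\sqrt\eta+\max_{q<d}\Delta_q^{1/3}\Big).
\]
By induction $\Delta_d\le C_d\ell^{3/2}\eta^{3^{-d}}$. Finally take $u_1=\dots=u_d=X$.
\end{proof}

\begin{remark}
Subexponential tails would not suffice. Let $n=N^2$ and $v=x\otimes y$, with $x,y$ independent and uniform on the unit sphere of $\R^N$. By the Poincar\'e inequality, $v$ is $O(1/N)$-concentrated. Let $X=g\otimes g'$ with $g,g'$ independent standard Gaussian vectors, so that $X$ is isotropic and subexponential. As $N\to\infty$, $\E_v\ip Xv^4\to9$ in probability, while $\E_\xi\ip X\xi^4\to3$.
\end{remark}

Next we show that concentration can be enforced with a small loss of degree. The entropy argument adapts those of \cite{BH,BKS}.

\begin{lemma}\label{lem:cond}
There is an absolute constant $C_0$ with the following property. Let $0<\eta\le1$, and let $\pE$ have degree $D\ge4+C_0\ell^3/\eta^2$ and satisfy a system of constraints that includes $\norm v^2=1$, where $v\in\R^{n+1}$. In expected time polynomial in the size of $\pE$, one can compute an $\eta$-concentrated pseudo-expectation of degree at least $D-C_0\ell^3/\eta^2$ that satisfies the same system.
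\end{lemma}

\begin{proof}
The matrix $\Gamma=\frac12\pE\bar v\bar v^\top$ is positive semidefinite with trace $1$. Its entropy $H(\Gamma)=-\tr(\Gamma\log\Gamma)$ lies in $[0,\log(n+2)]$.

Suppose that a family $Z_j$ violates \eqref{eq:conc}, and draw $Z=\sum_jg_jZ_j$ with independent standard Gaussians $g_j$. Then $\Var(\bar v^\top Z\bar v)$ is a nonnegative quadratic form in the $g_j$ with mean above $\eta$. By the Paley--Zygmund inequality it is at least $\eta/2$ with probability at least $1/12$. By (F2), $\norm Z^2\le C\ell$ with probability at least $23/24$. After an expected constant number of draws and a rescaling, we have $\norm Z=1$, and $f=\frac12\bar v^\top Z\bar v$ satisfies $\Var f\ge c\eta/\ell$.

The quadratics $\pi_\pm=\frac18\bar v^\top(2I\pm Z)\bar v$ are sums of squares, and they equal $(2\pm f)/4$ modulo $\norm v^2=1$. Put $p_\pm=\pE\pi_\pm\in[\frac14,\frac34]$ and $\pE_\pm[\,\cdot\,]=\pE[\pi_\pm\,\cdot\,]/p_\pm$. These are pseudo-expectations that satisfy the same system, with degree lower by $2$. Their matrices satisfy $\Gamma=p_+\Gamma_++p_-\Gamma_-$. In the trace norm,
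\[
\norm{\Gamma_\pm-\Gamma}_1\ge|\tr Z(\Gamma_\pm-\Gamma)|=|\pE_\pm f-\pE f|=\frac{\Var f}{4p_\pm}\ge\frac{\Var f}3 .
\]
By the quantum Pinsker inequality,
\[
H(\Gamma)-\sum_\pm p_\pm H(\Gamma_\pm)=\sum_\pm p_\pm\tr\Gamma_\pm(\log\Gamma_\pm-\log\Gamma)\ge\frac12\sum_\pm p_\pm\norm{\Gamma_\pm-\Gamma}_1^2\ge\frac{c\eta^2}{\ell^2}.
\]
Replace $\pE$ by whichever of $\pE_\pm$ has the smaller entropy. This can happen at most $C\ell^3/\eta^2$ times.
\end{proof}

The last lemma is a standard polynomial approximation, which lets us pass from moments to probabilities.

\begin{lemma}\label{lem:poly}
For every $\gamma\in(0,1)$ there are an even $d\ge2$ and a $\delta>0$ with the following property. For each interval $\mathcal I$ there is a polynomial $P\ge\mathbf 1_{\mathcal I}$ on $\R$, of degree at most $d$, whose coefficients have absolute sum at most $\gamma/(2\delta)$, and such that
\[
\E P(\zeta)\le\mathbb P(\operatorname{dist}(\zeta,\mathcal I)\le\gamma)+\gamma/2
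\]
for every Gaussian variable $\zeta$ with $\E\zeta^2\le4/\gamma^2$.
\end{lemma}

\begin{proof}
The function $f(t)=\max\{0,1-\operatorname{dist}(t,\mathcal I)/\gamma\}$ is $1/\gamma$-Lipschitz. Convolve it with the probability density proportional to $(\sin(\Lambda t/4)/t)^4$. For $\Lambda=C/\gamma^2$ the result $f_1$ satisfies $|f_1-f|\le\gamma/8$. It takes values in $[0,1]$ and has spectrum in $[-\Lambda,\Lambda]$, so Bernstein's inequality gives $|f_1^{(j)}|\le\Lambda^j$.

Let $P$ be the Taylor polynomial of $f_1$ at $0$ of degree $d-1$, plus $(\Lambda t)^d/d!+\gamma/8$. For even $d$,
\[
f(t)\le P(t)\le f(t)+\gamma/4+2(\Lambda t)^d/d! .
\]
Since $\E\zeta^d\le(4\sqrt d/\gamma)^d$, the last term has mean at most $\gamma/4$ when $d$ is large in terms of $\gamma$. The coefficients of $P$ have absolute sum at most $e^\Lambda+1$, which determines $\delta$.
\end{proof}

We can now prove the two theorems of the previous subsection.

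\begin{proof}[Proof of Theorem~\ref{thm:fit}]
Take $d,\delta$ from Lemma~\ref{lem:poly}, and put $\delta'=\delta\gamma^2/(4d)$. Take $\eta=\ell^{-C}$, with $C$ so large that $2\eta/\varepsilon_0^2\le\gamma/2$ and that the bound of Theorem~\ref{thm:clt}, in dimension $n+1$, is at most $\delta'$ for every order $j\le d$. Take $D=4d+\lceil C_0\ell^3/\eta^2\rceil$.

(a) Every round but the last discards more than $\gamma m$ new rows, so there are at most $1/\gamma$ such rounds. Each round takes expected time $m^{O(D)}$. It remains to show that a sample $\xi$ satisfies \eqref{eq:out} with probability at least $\gamma/2$.

Consider the last round, and an index $i$ that is not discarded at its end. Let $P$ be given by Lemma~\ref{lem:poly} for $\mathcal I=[y_i-h,y_i+h]$. Since $P\ge0$ on $\R$, it is a sum of squares. Since $P\ge1$ on $\mathcal I$, the Markov--Luk\'acs theorem gives
\[
P(t)-1=P_0(t)+P_1(t)\big(h^2-(t-y_i)^2\big),
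\]
with sums of squares $P_0,P_1$ of degrees at most $d$ and $d-2$. Evaluate at $\ip{X_i}v$. The constraints \eqref{eq:system} give $\pE[w_i(P-1)]\ge0$ and $\pE[(1-w_i)P]\ge0$. As $i\notin\mathcal F$, it follows that
\[
\pE w_i\le\pE P(\ip{X_i}v)\le\E_\xi P(\ip{X_i}\xi)+\gamma/2\le\mathbb P_\xi\big(|\ip{X_i}\xi-y_i|\le h+\gamma\big)+\gamma .
\]
We have $\sum_i\pE w_i\ge(\alpha-\gamma)m$. Rows discarded in earlier rounds contribute nothing to this sum, and those in the last set $\mathcal F$ contribute at most $\gamma m$. So the number of $i$ with $|\ip{X_i}\xi-y_i|\le h+\gamma$ has mean at least $(\alpha-3\gamma)m$. This number is at most $m$, so with probability at least $\gamma$ it is at least $(\alpha-4\gamma)m$. In the original scale, this implies the second condition in \eqref{eq:out}.

The variable $\sum_{j\le n}\xi_j^2$ has mean in $[t^2,1]$ and variance at most $2\eta$.By Chebyshev's inequality, the first condition in \eqref{eq:out} fails with probability at most $\gamma/2$.

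(b) Let $X_i^\circ=\sqrt n(a_i,0)/K$, and let $X$ be a new vector whose law is the average of the laws of the $X_i^\circ$. Then $X$ is $1$-subgaussian. For $j\le d$, the tensor $S_j=\pE v^{\otimes j}-\E\xi^{\otimes j}$ has norm at most a constant $B_d\ge1$, by Cauchy--Schwarz. Symmetrization and contraction give
\[
\E\sup_{\norm S_F\le B_d}\Big(\frac1m\sum_i|\ip S{(X_i^\circ)^{\otimes j}}|-\E|\ip S{X^{\otimes j}}|\Big)
\le\frac{2B_d}m\Big(\sum_i\E\norm{X_i^\circ}^{2j}\Big)^{1/2}\le\frac{C_dn^{j/2}}{\sqrt m}.
\]
If $m\ge n^C$, Markov's inequality shows that, with probability at least $1-1/n$, all $d$ suprema are at most $\delta'$. This event depends only on $A$, and we assume from now on that it holds.

In any round, Theorem~\ref{thm:clt} shows that $|\ip{S_j}{(X_i^\circ)^{\otimes j}}|$ has average at most $2\delta'$ over $i$. So it exceeds $\delta$, for some $j\le d$, on at most $2d\delta'm/\delta=\gamma^2m/2$ indices. Taking $S=\pE vv^\top$ shows that $\pE\ip{X_i^\circ}v^2$ has average at most $2$. So it exceeds $4/\gamma^2$ on at most $\gamma^2m/2$ indices.

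Each round therefore discards at most $\gamma^2m$ unaltered rows. Whenever \eqref{eq:system} is solved, $\mathcal D$ contains at most $\gamma m$ of them. Given $x$ as in the statement, complete $(x-z)/R$ to a unit vector $v$. Let $w$ indicate the unaltered rows outside $\mathcal D$ on which $x$ has residual at most $\rho$. This pair solves \eqref{eq:system}, so evaluation at $(v,w)$ is a feasible pseudo-expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Theorem~\ref{thm:fit}(b). Suppose that $x$ fits at least $(1-\beta-\varepsilon)m$ observed equations to within $\rho'$. At least $(1-2\beta-\varepsilon)m$ of these are uncorrupted, and on them $|\ip{a_i}{x-\xopt}|\le\rho+\rho'$. Assumption 2 then gives
\begin{equation}\label{eq:ident}
\norm{x-\xopt}\le\sqrt n(\rho+\rho')/s .
\end{equation}

(i) Suppose that $\norm{x_k-\xopt}\le R_k$. By Theorem~\ref{thm:fit}(b) with $x=\xopt$, the next call does not fail. By \eqref{eq:out} and \eqref{eq:ident}, $\norm{x_{k+1}-\xopt}\le R_{k+1}$. Put $\omega=\sqrt n\rho/s$. Since $R_{k+1}\le2\omega+(\varepsilon/8)R_k$, induction gives
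\[
\norm{x_k-\xopt}\le(\varepsilon/8)^kR_0+\frac{2\omega}{1-\varepsilon/8}\le4^{-k}R_0+(2+\varepsilon)\omega .
\]

(ii) We use the farthest-point iteration for enclosing balls \cite{BC}. Write $F=F(\beta,\rho)$ and $F^+=F(\beta+\varepsilon,(1+\varepsilon)\rho)$. By \eqref{eq:ident}, $F^+\supseteq F$ lies within $3\omega$ of $\xopt$. By (i), $z_1=x_k$ lies within $4\omega$ of $\xopt$. Put $R=8\omega$.

Given $z_j$ within $4\omega$ of $\xopt$, call $\textsc{QuantileFit}(z_j,R,t,\rho,1-\beta)$ for every $t\in[0,1]$ with $t^2$ a multiple of $\varepsilon_0$. Let $p_j$ be the output farthest from $z_j$. By Theorem~\ref{thm:fit} and the choice of $\varepsilon_0$, we have $p_j\in F^+$ and
\[
\max_{x\in F}\norm{x-z_j}^2\le\norm{p_j-z_j}^2+2\varepsilon_0R^2\le\norm{p_j-z_j}^2+\varepsilon^2\omega^2/2 .
\]
Let $z_{j+1}$ be the mean of $p_1,\dots,p_j$, which is again within $4\omega$ of $\xopt$. After $N$ steps, the updating formula for a sample variance gives
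\[
\sum_{j=2}^N\Big(1-\frac1j\Big)\norm{p_j-z_j}^2=\sum_{j=1}^N\norm{p_j-z_{N+1}}^2\le N(\rad F^+)^2 .
\]
The weights on the left sum to at least $N-1-\log N$, and $\rad F^+\le3\omega$. For $N$ large in terms of $\varepsilon$, the smallest $\norm{p_j-z_j}^2$ is therefore at most $(\rad F^+)^2+\varepsilon^2\omega^2/2$. We return the corresponding $z_j$, and note that $\xopt\in F$.
\end{proof}

\section{Optimality and Further Results}

The constants in Algorithm~\ref{alg} are far too large for experiments, so we compare it with the limits of what is possible. The usual two-point argument shows the role of Assumption 2.

\begin{proposition}\label{prop:lower}
Let $A$ be any matrix, and let $\beta<1/2$ with $\beta m$ an integer. If $s_{1-2\beta}(A)>0$, there is a vector $b$ with
\[
\rad F(\beta,\rho)\ge\sqrt n\rho/s_{1-2\beta}(A).
\]
If $s_{1-2\beta}(A)=0$, the radius can be arbitrarily large, even when $\rho=0$.
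\end{proposition}

\begin{proof}
Let $u$ attain the minimum defining $s_{1-2\beta}(A)$. Put $\lambda=\sqrt n\rho/s_{1-2\beta}(A)$, or take any $\lambda>0$ in the second case. Set $b_i=0$ on the $(1-2\beta)m$ rows with the smallest $|\ip{a_i}u|$. Set $b_i=\lambda\ip{a_i}u$ on half of the remaining rows, and $b_i=-\lambda\ip{a_i}u$ on the other half. Then both $\lambda u$ and $-\lambda u$ lie in $F(\beta,\rho)$.
\end{proof}

So, with the best value of $s$, the horizon in Theorem~\ref{thm:main}(i) is within a factor $2+\varepsilon$ of the worst-case optimum, apart from the shift by $\varepsilon$ in the quantile level. Part (ii) removes the factor $2$ when the rows are unaltered.

Theorem~\ref{thm:fit} also lets us test Assumption 2 approximately, and it gives a short list of candidates when most equations are corrupted.

\begin{corollary}
Let $A$ satisfy Assumption 1 with $m\ge n^C$, and let $0<\alpha\le1$ and $\varepsilon_0\le\alpha/6$. On the event of Theorem~\ref{thm:fit}(b), the following hold.
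\begin{itemize}
\item[(a)] Given $A$ and $\lambda\ge0$, one call to QuantileFit establishes either $s_\alpha(A)>\lambda$ or $s_{\alpha-\varepsilon_0}(A)\le(\lambda+\varepsilon_0K)/\sqrt{1-\varepsilon_0}$.
\item[(b)] Suppose that at least $\alpha m$ equations are uncorrupted, $\norm{\xopt}\le R$, and $s_{\alpha^2/6}(A)>0$. Then $O(1/\alpha)$ calls produce at most $3/\alpha$ vectors, one of which lies within $(2\sqrt n\rho+\varepsilon_0KR)/s_{\alpha^2/6}(A)$ of $\xopt$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), call $\textsc{QuantileFit}(0,1,1,\lambda/\sqrt n,\alpha)$ with $b=0$. Failure gives the first alternative, and \eqref{eq:out} gives the second.

For (b), call $\textsc{QuantileFit}(0,R,0,\rho,\alpha/2)$ until it fails. After each success, replace the equations counted in \eqref{eq:out} by equations with a zero row and a right-hand side too large to be fitted. Each success replaces at least $\alpha m/3$ equations, so there are at most $3/\alpha$ successes. At the failure, more than $\alpha m/2$ uncorrupted equations have been replaced. Some output therefore fits at least $\alpha^2m/6$ of them, and we conclude as in \eqref{eq:ident}.
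\end{proof}

\section{Conclusion and Future Work}

For polynomially tall systems with independent subgaussian rows and a quantile lower bound, neither a small corruption rate nor a loose horizon is an inherent limitation. In quasi-polynomial time one can tolerate any fixed fraction of corruptions below one half. When only the right-hand side is damaged, one can also approach the optimal error for the given data.

We do not know whether polynomial time is possible. Our argument has two sources of logarithms: the number of repetitions in Lemma~\ref{lem:dec} and the number of reweightings in Lemma~\ref{lem:cond}. We have also not determined how the exponent in $m\ge n^C$ must depend on $K$, $s$ and $\varepsilon$, or whether a method that reads one row at a time can reach the same limits.

\end{document}
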